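# Relaxing Ratio Objectives and Other Analytic Saddles: Convex Hull Formulations of Polylogarithmic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed-integer linear relaxation of a nonconvex objective should have few binary variables, small total size, and a strong linear relaxation. We show that the representation objectives used in redistricting admit all three at once, as a case of a general theorem. Fix a real-analytic function of $d$ variables whose largest Hessian eigenvalue is nonzero throughout a compact domain; any analytic saddle qualifies. Its hypograph has an $\varepsilon$-relaxation of size $O(\log^{d+3}(1/\varepsilon))$, supported on any prescribed neighborhood of the domain, whose linear relaxation projects onto the convex hull of its mixed-integer points. If the Hessian is nonsingular with $k$ positive eigenvalues and the domain has an interior, the relaxation uses $\frac k2\log_2(1/\varepsilon)+O(1)$ binary variables, which is optimal. A probit curve applied to a sum of $s$ ratios has $k=s$. An explicit quartic shows that the eigenvalue hypothesis cannot be dropped.

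## 1 Introduction

Consider the problem

$$
\text{Maximize}\quad \sum_{j=1}^m \phi\Big(\sum_{i=1}^s \frac{y_{ji}}{z_{ji}}\Big)\qquad \text{s.t.}\quad (y,z)\in\mathscr S, \tag{1}
$$

where $\mathscr S$ is the projection of a bounded mixed-integer linear set on which $z>0$. Each term is a nonconvex function of only $2s$ variables. To obtain a dual bound, one replaces each term by a mixed-integer linear programming (MILP) relaxation. This paper asks how small and how strong that replacement can be.

### 1.1 Background on Representation Objectives

Fravel, Hildebrand, Goedert, Travis and Pierson [9] use (1) to bound the expected number of seats that a group can win. There, $\mathscr S$ describes contiguous, population-balanced plans as in [17], and $\phi$ is a probit curve. Black representation has $s=1$, and partisan representation has $s=2$.

For one ratio, they compare two kinds of model that reach error $O(2^{-\ell})$ with $\ell$ binary variables. The LogE model is strong, but it carries a weight for every vertex of its $2^\ell$ pieces. The models based on Ben-Tal and Nemirovski (BN) locate a point with $O(\ell)$ reflections, but they need $2^\ell$ big-$M$ constraints to return its value. For several ratios they give a stepwise model and suggest that a LogE variant would do better.

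### 1.2 Integer Programming used for Nonlinear Functions

Vielma and Nemhauser [18] gave ideal formulations of piecewise linear functions with logarithmically many binary variables. Related formulations exist for piecewise relaxations [14] and for composite functions [11]. They keep variables for individual breakpoints, so their total size is a power of $1/\varepsilon$. The same is true of the linear programs of Bienstock and Muñoz [5].

Total size $O(\log(1/\varepsilon))$ is known for special sets. Ben-Tal and Nemirovski [4] achieved it for the second-order cone, and Dong and Luo [7] added binary variables to treat quadratic equations. The closest earlier result is that of Beach, Hildebrand and Huchette [3], whose formulation of $f=x^2$ has logarithmic size and is hereditarily sharp. These constructions rely on the symmetry of the circle or the parabola. They can be combined to model other functions, but combining them generally destroys their strength.

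### 1.3 Contributions

Our main result, Theorem 1, gives formulations that have the strength of LogE and polylogarithmic total size. It applies in every fixed dimension to every analytic function whose largest Hessian eigenvalue does not vanish. Binary variables are spent only on the directions in which the function fails to be strongly concave. For nonsingular Hessians their number is optimal up to an additive constant (Theorem 2). Without the eigenvalue hypothesis, a power of $1/\varepsilon$ can be unavoidable (Theorem 3).

Table 1 shows the consequences for one term of (1).

| Relaxation | Ratios | Binary variables | Total size | Linear relaxation |
|---|---|---|---|---|
| Stepwise [9] | $s$ | $O(1/\varepsilon)$ | $O(\varepsilon^{-s})$ | big-$M$ |
| BN-Step, BN-Full [9] | 1 | $\log_2(1/\varepsilon)+O(1)$ | $O(1/\varepsilon)$ | big-$M$ |
| LogE [9] | 1 | $\log_2(1/\varepsilon)+O(1)$ | $O(1/\varepsilon)$ | convex hull |
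| Corollary 13 | $s$ | $\frac s2\log_2(1/\varepsilon)+O(1)$ | $O(\log^{2s+3}(1/\varepsilon))$ | convex hull |

*Table 1. The cost of error $\varepsilon$ for fixed $s$. The first three rows use the error bounds stated in [9].*

The proof has two main ideas. First, we take a Legendre transform in the concave directions only and split the transform into simple terms. A sum of transforms corresponds to a Minkowski sum of relaxations, and we arrange for this sum to preserve the convex hull property. Second, an exchange identity (Lemma 5) compresses the exponentially many inequalities of each term into a small lifted system.

**On the scope of the results.** The function and its domain are fixed, and the constants may be large. We relax the hypograph, which is the side that maximization needs. Like the covering polyhedra of LogE, our pieces may extend slightly beyond the domain. Idealness holds after the auxiliary continuous variables are projected out; the lifted polyhedron may have fractional vertices. We prove that small systems with real coefficients exist, and we make no claim about construction time or solver performance.

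### 1.4 Outline

Section 2 gives the definitions and states the theorems. Section 3 builds a formulation with one concave direction. Section 4 assembles these formulations and proves Theorem 1. Section 5 discusses the lower bounds, and Section 6 returns to (1). Section 7 concludes. The proof of Theorem 3 is in Appendix A.

## 2 MILP Relaxations via the Hypograph

Let $\Omega\subseteq\mathbb R^d$ be open, let $\mathscr D\subset\Omega$ be nonempty and compact, and let $\psi:\Omega\to\mathbb R$. We write $|\cdot|$ for the Euclidean norm.

**Definition 1 (Formulation and $\varepsilon$-Relaxation).** A *formulation* is a system $Q$ of linear equations and inequalities in $x\in\mathbb R^d$, $f\in\mathbb R$, $\delta\in[0,1]^\ell$ and auxiliary continuous variables. Its *size* is the number of variables plus the number of constraints. Let $\mathrm{LP}(Q)$ be the projection of its solution set onto $(x,f,\delta)$. Let $\mathrm{IP}(Q)$ consist of the points of $\mathrm{LP}(Q)$ with $\delta\in\{0,1\}^\ell$. We call $Q$ an *$\varepsilon$-relaxation of $\psi$* if

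$$
\{(x,f): x\in\mathscr D,\ f\le\psi(x)\}\ \subseteq\ \operatorname{proj}_{x,f}\mathrm{IP}(Q)\ \subseteq\ \{(x,f): x\in\Omega,\ f\le\psi(x)+\varepsilon\}.
$$

**Definition 2 (Convex Hull Formulation).** $Q$ is a *convex hull formulation* if $\mathrm{LP}(Q)=\operatorname{conv}\mathrm{IP}(Q)$.

This hull includes the binary variables, so no valid inequality in $(x,f,\delta)$ can strengthen $Q$. Fixing binary variables selects a face, so the property persists under branching. In particular, $Q$ is hereditarily sharp in the sense of [3].

**Theorem 1.** *Let $\psi$ be real-analytic on $\Omega$. Suppose that at every point of $\mathscr D$ the largest eigenvalue of $\nabla^2\psi$ is nonzero and at most $k$ eigenvalues are nonnegative. Then for every $\varepsilon\in(0,\frac12)$ there is a convex hull formulation that is an $\varepsilon$-relaxation of $\psi$ and has*

$$
\ell\le \tfrac k2\log_2(1/\varepsilon)+O(1)\qquad\text{and size}\qquad O\big(\log^{d+3}(1/\varepsilon)\big).
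$$

*The constants depend only on $\psi$, $\mathscr D$ and $\Omega$.*

The set $\Omega$ may be any fixed neighborhood of $\mathscr D$, however small. The hypothesis excludes only points at which the Hessian is both negative semidefinite and singular.

**Theorem 2.** *Let $\psi$ be $C^2$, and suppose $\nabla^2\psi$ has $k$ positive eigenvalues at some interior point of $\mathscr D$. Then every $\varepsilon$-relaxation has $\ell\ge\frac k2\log_2(1/\varepsilon)-O(1)$. This remains true if general integer variables and convex constraints are allowed.*

**Theorem 3.** *Let $\mathscr D=[-9,9]^5$, $\Omega=\mathbb R^5$, and*

$$
\psi_0(x)=-(x_3-x_1^2)^2-(x_4-x_1x_2)^2-(x_5-x_2^2)^2 .
$$

*There is $c>0$ such that, for all $\varepsilon\in(0,\frac1{16})$, every convex hull formulation that is an $\varepsilon$-relaxation of $\psi_0$ has size at least $c\,\varepsilon^{-1/8}$.*

A *lift* of a polyhedron is a linear system whose solution set projects onto it. We obtain lifts from the following form of Yannakakis' theorem [19], in which $e_f$ is the unit vector of the coordinate $f$.

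**Lemma 4.** *Let $P=\{p\in\mathbb R^N:Ap\le b\}=\operatorname{conv}(V)+\operatorname{cone}(-e_f)$ with $V$ finite and nonempty. Suppose that, on $V$, the slack of every inequality is a nonnegative combination of $r$ fixed nonnegative functions. Then $P$ has a lift of size $O(N+r)$.*

*Proof.* Let $U\ge0$ be the matrix of coefficients of these combinations, and note that $Ae_f\ge0$. Consider the set of $p$ such that
$$
b-Ap=Uy+y_0Ae_f\quad\text{for some }(y,y_0)\ge0.
$$
It lies in $P$. It is also convex, contains $V$, and is closed under decreasing $f$. Hence it equals $P$. At most $N+r+1$ of the equations are independent, and the others can be dropped. ∎

## 3 Polylogarithmic Size Formulations for a Single Concave Direction

Fix integers $k\ge0$ and $L\ge2$, and put
$$
h=2^{1-L},\qquad T=\{-1,-1+h,\dots,1\},\qquad n=k(L+1).
$$
Let $v_1,\dots,v_n$ list the following vectors, for each unit coordinate vector $e$ of $\mathbb R^k$: the *digits* $2^{1-j}e$ for $j=1,\dots,L$, and one *remainder* $he$. For $w\in[0,1]^n$ define
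$$
u(w)=-\mathbf 1+\sum_i w_iv_i\in[-1,1]^k .
$$
Call $w$ *integral* if its $kL$ digit coordinates are binary. Fixing these coordinates confines $u(w)$ to a cube of side $h$, and these cubes cover $[-1,1]^k$.

We identify a set $S\subseteq\{1,\dots,n\}$ with its indicator vector. The *level sets* of $w$ are $S_\theta=\{i:w_i\ge\theta\}$ for $\theta\in(0,1]$. They satisfy $w=\int_0^1S_\theta\,d\theta$.

**Definition 3 (Layered Set).** A convex set $P$ of points $(w,\zeta)$ with $w\in[0,1]^n$ is *layered* if the following holds for each $(w,\zeta)\in P$. There are points $(S,\zeta_S)\in P$, one for each level set $S$ of $w$, such that $\zeta=\int_0^1\zeta_{S_\theta}\,d\theta$.

A layered set is the convex hull of its points with $w\in\{0,1\}^n$. Moreover, the weights of this convex combination depend only on $w$. Consequently, if several layered sets share $w$ and we add linear images of their $\zeta$ coordinates, the result is again layered.

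### 3.1 Three Factorizations

For a set function $G$, write $D_iG(A)=G(A\cup\{i\})-G(A)$ and $D_{li}G=D_lD_iG$. For a linear order $\prec$ on $\{1,\dots,n\}$, define
$$
M_\prec G(w)=G(\emptyset)+\sum_i w_i\,D_iG(\{j:j\prec i\}),\qquad \widehat G(w)=\int_0^1G(S_\theta)\,d\theta .
$$
The function $\widehat G$ is the Lovász extension [12]; see [16] for its use in concave envelopes. If all second differences $D_{li}G$ are nonnegative, then $\widehat G=\min_\prec M_\prec G$.

The next lemma expands the slack of $M_\prec G$ along the fixed order $1<\dots<n$, whatever $\prec$ may be. Processing elements in a fixed order also underlies the formulation of Alaei et al. [1] for Border's polytope.

**Lemma 5 (Exchange Identity).** *Let $w$ be the indicator vector of $S$, and let $S_{>i}=\{j\in S:j>i\}$. For $l<i$ put $A_{li}=\{j<i:j\prec l\}$ and*
$$
\chi_{li}=\begin{cases}w_i(1-w_l)&\text{if }l\prec i,\\ w_l(1-w_i)&\text{if }i\prec l.\end{cases}
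$$
*Then*
$$
M_\prec G(w)-G(S)=\sum_{l<i}\chi_{li}\;D_{li}G(A_{li}\cup S_{>i}).
$$

*Proof.* For $0\le i\le n$ let
$$
E_i=G(S_{>i})+\sum_{l\le i}w_l\,D_lG\big(\{j\le i:j\prec l\}\cup S_{>i}\big).
$$
Then $E_0=G(S)$ and $E_n=M_\prec G(w)$. Fix $i\ge1$, and write $Z=S_{>i}$, $m_l=D_{li}G(A_{li}\cup Z)$ and
$$
E=G(Z)+w_iD_iG(Z)+\sum_{l<i}w_lD_lG(A_{li}\cup Z).
$$
The set $S_{>i-1}$ is $Z$ if $w_i=0$ and $Z\cup\{i\}$ if $w_i=1$. Therefore
$$
E_{i-1}=E+\sum_{l<i}w_lw_im_l .
$$
On the other hand,
$$
E_i=E+\sum_{l<i,\ i\prec l}w_lm_l+w_i\sum_{l<i,\ l\prec i}m_l .
$$
The last sum is the change in $D_iG$ when the elements $l<i$ with $l\prec i$ are added to $Z$ one at a time, in the order $\prec$. Thus $E_i-E_{i-1}=\sum_{l<i}\chi_{li}m_l$. Summing over $i$ gives the identity. ∎

The useful feature is that $A_{li}$ depends only on the inequality, while $S_{>i}$ depends only on the point.

The second factorization is known. It is the reflection argument of [4, 8], applied to the parabola as in [6].

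**Lemma 6.** *There are $2L$ nonnegative functions of $\mu\in T\setminus\{1\}$ such that, for every $t\in T$, the function $(t-\mu)(t-\mu-h)$ is a nonnegative combination of them.*

*Proof.* After rescaling, the function is $m(i,j)=(i-j)(i-j-1)$, where $0\le i\le N$, $0\le j<N$ and $N=2^L$. Put $i'=\min(i,N-i)$ and $j'=\min(j,N-1-j)$. Direct expansion gives
$$
m(i,j)=m(i',j')+(N-2i)_+(2j+1-N)_++(2i-N)_+(N-2j-1)_+ .
$$
This halves $N$ at the cost of two functions of $j$. For $N=1$ the function $m$ vanishes. ∎

For a polynomial or power series $p=\sum_\gamma p_\gamma x^\gamma$, put $\|p\|_\rho=\sum_\gamma|p_\gamma|\rho^{\deg\gamma}$. Call a polynomial *dominant* if $\|p-p(0)\|_3\le p(0)$. Let $\mathscr C(x)$ be the cone generated by the polynomials $1\pm x^\gamma$ with $\deg\gamma\le L$. These generators are nonnegative whenever all coordinates of $x$ lie in $[-1,1]$.

**Lemma 7.** *Let $p$ be dominant of degree at most $L$. Replace each argument $x_i$ by $\sigma_ix_i+b_i$, where $|\sigma_i|+|b_i|\le3$. The resulting polynomial lies in $\mathscr C(x)$, and so does any average of such polynomials.*

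*Proof.* The substitution turns $p-p(0)$ into $\sum c_\gamma x^\gamma$ with $\sum|c_\gamma|\le p(0)$. The result is therefore $\sum|c_\gamma|\big(1+\operatorname{sgn}(c_\gamma)x^\gamma\big)$ plus a nonnegative constant. Averages stay in $\mathscr C(x)$ because it is closed and convex. ∎

### 3.2 The Block Formulation

Call a polynomial $g(t,u)$ on $\mathbb R\times\mathbb R^k$ *admissible* if its degree is at most $L$ and all of $\partial_t^2g$ and $\partial_{u_i}\partial_{u_j}g$, $1\le i,j\le k$, are dominant. These derivatives are then nonnegative on $[-1,1]^{k+1}$. So $g$ is convex in $t$ there, and each set function $g_t(S)=g(t,u(S))$ with $t\in T$ has nonnegative second differences.

> **Approximation a (Block).** Let $g$ be admissible, and let $\alpha\ge|\partial_tg|$ on $[-1,1]^{k+1}$. Define
> $$
> \mathscr B(g,\alpha)=\big\{(w,a,f)\in[0,1]^n\times[-\alpha,\alpha]\times\mathbb R\ :\ f\le ta+\widehat{g_t}(w)\ \ \forall\,t\in T\big\}.
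> $$

Written directly, this polyhedron has one inequality for each pair $(t,\prec)$.

**Proposition 8.** *$\mathscr B(g,\alpha)$ is layered and has a lift of size $O(L^{k+2})$. The constant depends only on $k$.*

*Proof.* **Step 1: The block is layered.** Let $c$ be a convex function on $T$ with slopes in $[-\alpha,\alpha]$, and put $a_\mu=(c(\mu)-c(\mu+h))/h$. The set
$$
\{(a,f):|a|\le\alpha,\ f\le ta+c(t)\ \ \forall\, t\in T\}
$$
is the sum of $\operatorname{cone}(-e_f)$ and the convex hull of the points
$$
p_\mu=\big(a_\mu,\ \mu a_\mu+c(\mu)\big)\ \ (\mu\in T\setminus\{1\}),\qquad p_+=\big(\alpha,\ c(-1)-\alpha\big),\qquad p_-=\big(-\alpha,\ c(1)-\alpha\big).
$$
Each of these points is an affine function of $c$.

The fiber of the block over $w$ is this set for $c(t)=\widehat{g_t}(w)$, which is the average of the functions $t\mapsto g_t(S_\theta)$. Write a point of the fiber in terms of the generators above, and use the same coefficients in the fiber over each $S_\theta$. This gives the decomposition in Definition 3.

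It follows that the block equals $\operatorname{conv}(V)+\operatorname{cone}(-e_f)$, where $V$ consists of the points $p_\mu,p_\pm$ over all sets $S$. If some of these coincide, keep one label for each. We now factor the slacks on $V$.

**Step 2: Splitting the slack.** At the point $p_\mu$ over $S$, the inequality $f\le ta+M_\prec g_t(w)$ has slack
$$
\big[M_\prec g_t(S)-g_t(S)\big]+\big[g_t(S)-g_\mu(S)+(t-\mu)a_\mu\big]. \tag{2}
$$
At $p_+$, the slack is (2) with $\mu=-1$, plus $(1+t)(\alpha-a_\mu)$. At $p_-$, it is (2) with $\mu=1-h$, plus $(1-t)(\alpha+a_\mu)$. We assign these values of $\mu$ to $p_\pm$. The two extra terms then cost two nonnegative functions on $V$, supported on the points $p_+$ and $p_-$ respectively. The bounds on $w$ and $a$ cost $2n+2$ more.

**Step 3: The first bracket.** Apply Lemma 5. The factor $D_{li}g_t(A_{li}\cup S_{>i})$ is the average, over $\sigma,\tau\in[0,1]$, of the second derivative of $g$ along $v_l$ and $v_i$ at
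$$
\Big(t,\ u(S_{>i})+\sum_{j\in A_{li}}v_j+\sigma v_l+\tau v_i\Big).
$$
That derivative is a dominant polynomial. The vector added to $u(S_{>i})$ lies in $[0,2]^k$ and does not depend on $S$. By Lemma 7, the factor lies in $\mathscr C(u(S_{>i}))$.

So the first bracket is a nonnegative combination of the products of $w_i(1-w_l)$ or $w_l(1-w_i)$ with $1\pm u(S_{>i})^\gamma$. There are $O(n^2L^k)$ such functions, and they do not depend on $(t,\prec)$.

**Step 4: The second bracket.** This is the error of linear interpolation at $\mu$ and $\mu+h$. By the Hermite–Genocchi formula it equals
$$
\tfrac12(t-\mu)(t-\mu-h)\cdot\operatorname{avg}\ \partial_t^2g\big((\sigma_1+\sigma_2)\mu+\sigma_2h+\sigma_0t,\ u(S)\big),
$$
where the average is over the simplex $\sigma_0+\sigma_1+\sigma_2=1$, $\sigma\ge0$. By Lemma 7, the average lies in $\mathscr C(\mu,u(S))$. Multiplying the generators of this cone by the functions of Lemma 6 gives $O(L\cdot L^{k+1})$ nonnegative functions that suffice for every $t$.

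Lemma 4 completes the proof. ∎

Step 4 is a discrete counterpart of Scheiderer's factorization of tangent slacks for second-order cone representations [15].

## 4 Polylogarithmic Size Relaxations for Analytic Functions

### 4.1 A Local Normal Form

Put $\eta=1/(20d)$, and let $q+k=d$. Call a function $F(a,u)$ on $\mathbb R^q\times[-1,1]^k$ *normalized* if
$$
F(a,u)=\min_{|\lambda|\le1}\big(G(\lambda,u)+\lambda\cdot a\big),\qquad G(\lambda,u)=\tfrac12|\lambda|^2+\tfrac12u^\top Bu+R(\lambda,u). \tag{3}
$$
Here $B$ must be symmetric with all entries at least $1$, and $R$ must be a power series with no terms of degree below three and with $\|R\|_{36}\le\eta$. Either $q$ or $k$ may be zero.

**Lemma 9.** *Let $\psi$ be analytic near $x_0\in\Omega$. Suppose $H=\nabla^2\psi(x_0)$ has exactly $k$ nonnegative eigenvalues and its largest eigenvalue is nonzero. Let $W=\{|a|\le\frac12\}\times[-1,1]^k$. Then there are an invertible affine map $X$ with $X(0)=x_0$ and $X(W)\subset\Omega$, an affine function $\Lambda$, a number $\rho>0$ and a normalized $F$ such that*
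$$
\psi\circ X=\Lambda+\rho^2F\quad\text{on }W.
$$

*Proof.* In the span of the eigenvectors with negative eigenvalues, choose a basis in which $H$ is $-I$. If $k\ge1$, the span of the other eigenvectors contains a vector $v$ with $v^\top Hv=2$. Choose a basis of that span consisting of vectors close to $v$, so that the matrix $B$ of $H$ in this basis has all entries at least $1$. In these coordinates centered at $x_0$, the function $\psi$ minus its first-order part is
$$
F_1(a,u)=-\tfrac12|a|^2+\tfrac12u^\top Bu+\text{higher-order terms}.
$$

By the analytic inverse function theorem, the equation $\lambda=\nabla_aF_1(a,u)$ has a unique solution $a(\lambda,u)$ near the origin. It is analytic, with linear part $-\lambda$. Put
$$
G_1(\lambda,u)=F_1(a(\lambda,u),u)-\lambda\cdot a(\lambda,u).
$$
Then $\nabla_\lambda G_1=-a(\lambda,u)$, and $G_1=\frac12|\lambda|^2+\frac12u^\top Bu$ up to terms of degree at least three.

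Set $F=\rho^{-2}F_1(\rho\,\cdot)$ and $G=\rho^{-2}G_1(\rho\,\cdot)$, and let $X$ be the correspondingly scaled coordinate map. Scaling multiplies the coefficients of degree $j$ by $\rho^{j-2}$. So for small $\rho$ we have $\|R\|_{36}\le\eta$ and $X(W)\subset\Omega$. The bound on $R$ makes $G$ convex in $\lambda$ on $[-1,1]^d$.

For $(a,u)\in W$ and small $\rho$, the vector $\lambda^*=\nabla_aF(a,u)=-a+O(\rho)$ lies in the unit ball. It satisfies
$$
\nabla_\lambda G(\lambda^*,u)+a=0\qquad\text{and}\qquad G(\lambda^*,u)+\lambda^*\cdot a=F(a,u).
$$
By convexity, this proves (3). ∎

### 4.2 Decomposition into Blocks

Let $R_L$ and $G_L$ be the truncations of $R$ and $G$ to degree at most $L$. On $[-1,1]^d$ we have
$$
|G-G_L|\le36^{-L}\le h^2\qquad\text{and}\qquad|\nabla_\lambda R_L|\le\eta .
$$

**Lemma 10.** *There are $O(L^{q+1})$ vectors $\xi\in\mathbb R^q$ with $|\xi|\le1$, and polynomials $r_\xi(t,u)$ whose terms have degrees between $3$ and $L$, such that*
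$$
R_L(\lambda,u)=\sum_\xi r_\xi(\xi\cdot\lambda,u)\qquad\text{and}\qquad\sum_\xi\|r_\xi\|_{12}\le\eta .
$$

*Proof.* For $j\ge1$, the polarization identity reads
$$
\lambda_{i_1}\cdots\lambda_{i_j}=\frac{j^j}{j!}\,2^{-j}\sum_{\sigma\in\{\pm1\}^j}\sigma_1\cdots\sigma_j\,(\xi_\sigma\cdot\lambda)^j,\qquad \xi_\sigma=\frac1j\sum_{l=1}^j\sigma_le_{i_l}.
$$
Apply it to the $\lambda$ part of each monomial of $R_L$, use $\xi=0$ when $j=0$, and collect the terms with equal $\xi$. Degrees are preserved. The absolute coefficients grow in total by a factor of at most $j^j/j!\le3^j$, so $\sum_\xi\|r_\xi\|_{12}\le\|R\|_{36}$. Each $j\le L$ contributes at most $(2j+1)^q$ vectors. ∎

Write $c_\xi=\|r_\xi\|_{12}$. Every second partial derivative $p$ of $r_\xi$ has $p(0)=0$ and $\|p\|_3\le c_\xi$. Also $|\partial_tr_\xi|\le c_\xi$ on $[-1,1]^{k+1}$. We make each $r_\xi$ admissible by giving it a small share of the quadratic part of $G$.

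> **Approximation b (Cell).** Form the following triples $(\xi_\nu,g_\nu,\alpha_\nu)$.
>
> 1. For each $\xi$ in Lemma 10, take $\big(\xi,\ \ c_\xi t^2+c_\xi(\mathbf 1^\top u)^2+r_\xi(t,u),\ \ 3c_\xi\big)$.
> 2. Choose an orthonormal eigenbasis of $\frac12I-\sum_\xi c_\xi\xi\xi^\top$. For each basis vector $\xi'$, with eigenvalue $\kappa\in[\frac12-\eta,\frac12]$, take $(\xi',\ \kappa t^2,\ 1)$.
> 3. Take $\big(0,\ \ \frac12u^\top Bu-\sum_\xi c_\xi(\mathbf 1^\top u)^2,\ \ 0\big)$.
>
> Define
> $$
> \mathscr A=\Big\{\Big(w,\ \sum_\nu a_\nu\xi_\nu,\ \sum_\nu f_\nu\Big)\ :\ (w,a_\nu,f_\nu)\in\mathscr B(g_\nu,\alpha_\nu)\ \ \forall\,\nu,\quad |a_\nu|\le\tfrac1{4d}\ \text{ for $\nu$ of type 2}\Big\}.
> $$

Each $g_\nu$ is admissible, and $\alpha_\nu\ge|\partial_tg_\nu|$ on $[-1,1]^{k+1}$. For type 3, admissibility holds because the entries of $B$ exceed $2\eta$. By construction,
$$
\sum_\nu g_\nu(\xi_\nu\cdot\lambda,u)=G_L(\lambda,u). \tag{4}
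$$

**Proposition 11.** *The polyhedron $\mathscr A$ is layered, has recession cone $\operatorname{cone}(-e_f)$, and has a lift of size $O(L^{d+3})$. There is a constant $K$, independent of $L$, such that for every integral $w$:*

1. *If $(w,a,f)\in\mathscr A$, then $|a|\le\frac12$ and $f\le F(a,u(w))+Kh^2$.*
2. *If $|a|\le\frac1{8d}$, then $\big(w,\,a,\,F(a,u(w))-Kh^2\big)\in\mathscr A$.*

*Proof.* A block of type 2 is the product of $[0,1]^n$ with a set in the $(a_\nu,f_\nu)$ plane, so it stays layered under the extra bound. The other blocks are layered by Proposition 8. Hence $\mathscr A$ is layered. Its coordinates $w$ and $a$ are bounded, while $f$ is bounded above and can always be decreased; this gives the recession cone. There are $O(L^{q+1})$ blocks, each with a lift of size $O(L^{k+2})$; this gives the size.

Let $b_\nu$ be the largest absolute value of a second partial derivative of $g_\nu$ on $[-1,1]^{k+1}$, and put $\epsilon_\nu=(d+1)^2b_\nu h^2$. Since $\sum_\nu b_\nu\le3\eta+d+\sum_{ij}B_{ij}$, we can choose $K$ independent of $L$ with $h^2+\sum_\nu\epsilon_\nu\le Kh^2$.

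Let $w$ be integral and $u=u(w)$. The points $u(S_\theta)$ lie in a cube of side $h$ and have mean $u$. Taylor's theorem gives
$$
\big|\widehat{(g_\nu)_t}(w)-g_\nu(t,u)\big|\le\epsilon_\nu\qquad\forall\,t\in T. \tag{5}
$$
Every $t\in[-1,1]$ is a convex combination of two adjacent grid points. Averaging their two inequalities and applying Taylor's theorem in $(t,u)$ shows that every point of the block over $w$ satisfies
$$
f_\nu\le ta_\nu+g_\nu(t,u)+\epsilon_\nu\qquad\forall\,t\in[-1,1]. \tag{6}
$$

*Part 1.* We have $|a|\le\sqrt q/(4d)+3\eta\le\frac12$. For any $|\lambda|\le1$, sum (6) over $\nu$ with $t=\xi_\nu\cdot\lambda$. By (4), this gives $f\le\lambda\cdot a+G(\lambda,u)+Kh^2$. Now minimize over $\lambda$.

*Part 2.* Let $\lambda$ minimize $G_L(\lambda,u)+\lambda\cdot a$ over the unit ball. Moving toward the origin is feasible, so $\lambda\cdot(\lambda+\nabla_\lambda R_L+a)\le0$. Hence $|\lambda|\le|a|+\eta<\frac1{4d}$. The minimizer is therefore interior, and the gradient vanishes there. By (4),
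$$
a=\sum_\nu a_\nu\xi_\nu,\qquad\text{where}\quad t_\nu=\xi_\nu\cdot\lambda,\quad a_\nu=-\partial_tg_\nu(t_\nu,u).
$$
These values satisfy $|a_\nu|\le\alpha_\nu$. For type 2 they also satisfy $|a_\nu|\le|\lambda|<\frac1{4d}$.

By convexity, $t_\nu$ minimizes $ta_\nu+g_\nu(t,u)$ on $[-1,1]$. By (5), the value
$$
f_\nu=t_\nu a_\nu+g_\nu(t_\nu,u)-\epsilon_\nu
$$
is then feasible for block $\nu$. Finally,
$$
\sum_\nu f_\nu=\lambda\cdot a+G_L(\lambda,u)-\sum_\nu\epsilon_\nu\ \ge\ F(a,u)-Kh^2 ,
$$
and $f$ may be decreased to this value. ∎

### 4.3 Joining the Cells

We use Balas' theorem [2] in the following form. Let $P_1,\dots,P_J$ be nonempty polyhedra with a common recession cone, and let $e_1,\dots,e_J$ be the unit vectors of $\mathbb R^J$. Then $\operatorname{conv}\bigcup_j(P_j\times\{e_j\})$ has a lift whose size is linear in the total size of given lifts of the $P_j$.

*Proof of Theorem 1.* Apply Lemma 9 at each $x_0\in\mathscr D$. The image under $X$ of the part of $W$ with $|a|\le\frac1{8d}$ is a neighborhood of $x_0$. Choose $J$ of these neighborhoods that cover $\mathscr D$. Denote their data by $X_j,\Lambda_j,\rho_j,K_j$ and $k_j\le k$. None of these depends on $\varepsilon$.

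Let $L\ge2$ be the least integer with $2\rho_j^2K_jh^2\le\varepsilon$ for all $j$. Then $L\le\frac12\log_2(1/\varepsilon)+O(1)$. Let $P_j$ be the image of the $j$th cell $\mathscr A_j$ under the affine map
$$
(w,a,f)\ \mapsto\ \Big(X_j(a,u(w)),\ \ \Lambda_j(a,u(w))+\rho_j^2(f+K_jh^2),\ \ \delta\Big),
$$
where $\delta$ lists the digit coordinates of $w$, padded with zeros to length $kL$.

Since $\mathscr A_j$ is layered, $P_j$ is the convex hull of its points with binary $\delta$. By Lemma 9 and Proposition 11, these points satisfy $x\in\Omega$ and $f\le\psi(x)+\varepsilon$. They also cover the hypograph of $\psi$ over the $j$th neighborhood.

Let $Q$ be Balas' lift of $\operatorname{conv}\bigcup_j(P_j\times\{e_j\})$, and declare $\delta$ and the $J$ new coordinates binary. The new coordinates sum to one, and they equal $e_j$ exactly on the face $P_j\times\{e_j\}$. So $\mathrm{IP}(Q)$ is the union of the binary points of these faces. It follows that $Q$ is an $\varepsilon$-relaxation and that $\mathrm{LP}(Q)=\operatorname{conv}\mathrm{IP}(Q)$. It has $kL+J$ binary variables and size $O(L^{d+3})$. ∎

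## 5 Lower Bounds

Theorem 2 is an application of the midpoint argument of Lubin, Vielma and Zadik [13].

*Proof of Theorem 2.* The domain contains a $k$-dimensional cube on which $\psi$ is strongly convex. That is, for some $c>0$ and all $x,x'$ in the cube,
$$
\tfrac12\big(\psi(x)+\psi(x')\big)-\psi\big(\tfrac12(x+x')\big)\ge c\,|x-x'|^2 .
$$
A grid of spacing $2\sqrt{\varepsilon/c}$ in this cube has at least $c'\varepsilon^{-k/2}$ points, for some constant $c'>0$. Extend each $(x,\psi(x))$ on the grid to a feasible solution.

Suppose two of these solutions have integer parts that agree modulo 2. Their midpoint is then feasible and lies at least $4\varepsilon$ above the graph, which is impossible. Hence $2^\ell\ge c'\varepsilon^{-k/2}$. ∎

The same argument shows that any $\varepsilon$-relaxation by convex pieces needs at least $c'\varepsilon^{-k/2}$ of them. For $k\ge1$, no formulation that lists its pieces can therefore reach the size in Theorem 1.

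The quartic in Theorem 3 attains its maximum along a surface, so its largest Hessian eigenvalue is zero there. A convex hull formulation must approximate the convex hull of that surface. Appendix A shows that this is expensive.

## 6 Single-Ratio and Multi-Ratio Representation Objectives

The probit curve has an inflection point, so one might expect the Hessian of a term of (1) to become singular. Scale invariance prevents this. The identity responsible, $\nabla\psi(y,z)\cdot(y,z)=0$, is the one that Fravel et al. [9] use for their gradient cuts.

**Proposition 12.** *Let $\phi:\mathbb R\to\mathbb R$ be $C^2$ with $\phi'\ne0$ everywhere, and let $\psi(y,z)=\phi\big(\sum_{i=1}^sy_i/z_i\big)$. At every point with $z>0$, the Hessian of $\psi$ has exactly $s$ positive and $s$ negative eigenvalues.*

*Proof.* Write $x=(y,z)$, $r=\sum_iy_i/z_i$ and $H=\nabla^2r$. The matrix $H$ has $s$ diagonal blocks of order two, with determinants $-z_i^{-4}$. So it has $s$ eigenvalues of each sign.

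Differentiating $x\cdot\nabla r=0$ gives $Hx=-\nabla r$. Therefore
$$
\nabla r^\top H^{-1}\nabla r=-\nabla r\cdot x=0 .
$$
By the matrix determinant lemma, $\det(\phi'H+\tau\nabla r\nabla r^\top)=\det(\phi'H)\neq0$ for every real $\tau$. The signs of the eigenvalues are thus independent of $\tau$. Taking $\tau=\phi''(r)$ gives $\nabla^2\psi$. ∎

Let $\mathscr D$ be a compact box with nonempty interior in $\{z>0\}$ that contains all feasible district totals $(y_j,z_j)$. For analytic $\phi$ with $\phi'\neq0$, let $Q_\varepsilon$ be the formulation of Theorem 1 for this $\psi$.

**Model 1 (Convex Hull Relaxation of Representation).** Use one copy of $Q_{\varepsilon/m}$ for each district:
$$
\max_{(y,z)\in\mathscr S}\Big\{\sum_{j=1}^mf_j\ :\ (y_j,z_j,f_j,\delta^j)\in\mathrm{IP}(Q_{\varepsilon/m})\quad\forall\,j\Big\}.
$$

**Corollary 13.** *Fix $s$, $\mathscr D$, and a real-analytic $\phi:\mathbb R\to\mathbb R$ with $\phi'\neq0$ everywhere, such as a probit or logistic curve. Let $\varepsilon\in(0,\frac12)$.*

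1. *$Q_\varepsilon$ is a convex hull formulation of size $O(\log^{2s+3}(1/\varepsilon))$ with $\frac s2\log_2(1/\varepsilon)+O(1)$ binary variables. No $\varepsilon$-relaxation of $\psi$ saves more than a constant number of integer variables.*
2. *If $\mathscr S\neq\emptyset$, the value of Model 1 is an upper bound on (1) with error at most $\varepsilon$. Every optimal solution of Model 1 is within $\varepsilon$ of optimal for (1).*

*Proof.* By Proposition 12, Theorems 1 and 2 apply with $d=2s$ and $k=s$. This gives the first claim. For fixed $(y,z)\in\mathscr S$, the largest feasible $f_j$ lies between $\psi(y_j,z_j)$ and $\psi(y_j,z_j)+\varepsilon/m$. Summing over $j$ gives the second. ∎

**Remark.** Theorem 1 covers every analytic scale-invariant function with no critical point in $\mathscr D$. Its Hessian $H$ satisfies $Hx=-\nabla\psi\neq0$ and $x^\top Hx=0$, so $H$ is indefinite. Models with interactions between demographic shares are included on this condition.

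## 7 Conclusions

For the representation objectives in (1), the strength of LogE is compatible with polylogarithmic size and with the fewest possible binary variables, up to an additive constant. The main points are these:

1. **Size and strength.** Convex hull formulations of polylogarithmic size need no special symmetry. Analyticity and a nonvanishing largest Hessian eigenvalue suffice.
2. **Binary variables.** When the Hessian is nonsingular, each convex direction costs $\frac12\log_2(1/\varepsilon)$ binary variables. The concave directions together cost only a constant number.
3. **Several ratios.** Each ratio adds exactly one convex direction, whatever the curvature of $\phi$.

### 7.1 Future Work

We leave open whether Theorem 1 extends to two-sided relaxations of multivariate graphs, and whether its lifts can be chosen without fractional vertices. Computational use on redistricting instances would first require smaller constants, perhaps through a decomposition tailored to the probit curve.

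## Appendix A: Proof of Theorem 3

The proof shows that a product of a function of a point and a function of a line can barely distinguish two small distances between them. A related discrepancy phenomenon for points and half-planes appears in Hatami, Hosseini and Lovett [10].

Let $p\in[0,1]\times[-1,3]$ and $(b,c)\in[0,1]^2$, and put $e=p_2-bp_1-c$. For $0<\sigma\le1$, let $\mathbb E_\sigma$ denote expectation when $p_1,b,c$ are uniform on $[0,1]$ and $e$ is uniform on $[-\sigma,\sigma]$, all independently.

**Lemma 14.** *There is a constant $C$ such that, for all $0<\tau\le\frac12$ and all measurable complex functions $U(p)$ and $V(b,c)$ bounded by $1$,*
$$
\big|\mathbb E_{2\tau}[UV]-\mathbb E_\tau[UV]\big|\le C\sqrt\tau .
$$

*Proof.* Extend $U$ and $V$ by zero, and let $\kappa$ be the difference of the two densities of $e$. Here a hat denotes the Fourier transform in the last variable. The difference of expectations is
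$$
\int U(p)V(b,c)\,\kappa(p_2-bp_1-c)=\int\hat\kappa(\omega)\iint\hat U(p_1,-\omega)\,\hat V(b,\omega)\exp(-2\pi\mathrm i\,\omega bp_1)\,dp_1\,db\ d\omega .
$$
By Plancherel's theorem, the inner integral has modulus at most
$$
|\omega|^{-1/2}\,\|\hat U(\cdot,-\omega)\|_{L^2}\,\|\hat V(\cdot,\omega)\|_{L^2}.
$$
Since $\int\kappa=0$, we have $|\hat\kappa(\omega)|\le\min(2,8\pi\tau|\omega|)\le4\sqrt{\pi\tau|\omega|}$. Cauchy–Schwarz in $\omega$ bounds the whole expression by $4\sqrt{\pi\tau}\,\|U\|_{L^2}\|V\|_{L^2}\le8\sqrt{\pi\tau}$. ∎

*Proof of Theorem 3.* Let the formulation $Q$ have $r$ inequalities, including the bounds on $\delta$. Put $\tau=\varepsilon^{1/4}<\frac12$.

**Step 1: A nonnegative factorization.** Define the affine function
$$
\Lambda_{b,c}(x)=x_5+b^2x_3-2bx_4-2cx_2+2bcx_1+c^2 .
$$
By expansion and Cauchy–Schwarz,
$$
\Lambda_{b,c}(x)=(x_2-bx_1-c)^2+(x_5-x_2^2)+b^2(x_3-x_1^2)-2b(x_4-x_1x_2)\ \ge\ -3\sqrt{-\psi_0(x)} .
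$$
If $f\le\psi_0(x)+\tau^4$, then
$$
\sqrt{-\psi_0(x)}\le\tfrac12\big(\tau^2-\psi_0(x)/\tau^2\big)\le\tau^2-f/(2\tau^2).
$$
So the linear inequality
$$
\Lambda_{b,c}(x)+3\tau^2-\frac{3f}{2\tau^2}\ge0
$$
holds on $\mathrm{IP}(Q)$, and hence on $\mathrm{LP}(Q)$. By Farkas' lemma, its slack is a nonnegative combination of the $r$ slacks of $Q$ and the constant $1$.

The point $x=(p_1,p_2,p_1^2,p_1p_2,p_2^2)\in\mathscr D$ with $f=0$ extends to a solution of $Q$. Evaluating there gives
$$
e^2+3\tau^2=\sum_{i=0}^rU_i(p)\,V_i(b,c),\qquad U_i,V_i\ge0 . \tag{7}
$$
We choose the extensions and the multipliers to have minimum norm. All factors are then semialgebraic, and so measurable.

**Step 2: Each term contributes little.** On the supports of $\mathbb E_\tau$ and $\mathbb E_{2\tau}$, the left side of (7) is at most $7\tau^2$. So $Z=U_iV_i/(7\tau^2)$ lies in $[0,1]$ there. With the convention $0^{\mathrm i\theta}=0$, the characteristic function of the Cauchy distribution gives
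$$
Z=\int_{\mathbb R}\Big(\frac{U_i}{7\tau^2}\Big)^{\mathrm i\theta}\,V_i^{\mathrm i\theta}\ \frac{d\theta}{\pi(1+\theta^2)} .
$$
This is an average of products covered by Lemma 14. Hence
$$
\big|\mathbb E_{2\tau}[U_iV_i]-\mathbb E_\tau[U_iV_i]\big|\le7C\tau^{5/2}.
$$

**Step 3: Counting.** We have $\mathbb E_{2\tau}[e^2]-\mathbb E_\tau[e^2]=\tau^2$. By (7), it follows that $\tau^2\le7C(r+1)\tau^{5/2}$. Thus $r+1\ge\varepsilon^{-1/8}/(7C)$. ∎

## References

[1] S. Alaei, H. Fu, N. Haghpanah, J. Hartline, A. Malekian. Bayesian optimal auctions via multi- to single-agent reduction. *ACM Conference on Electronic Commerce* (2012).

[2] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.* 89 (1998).

[3] B. Beach, R. Hildebrand, J. Huchette. Compact mixed-integer programming formulations in quadratic optimization. *J. Global Optim.* 84 (2022). arXiv:2011.08823.

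[4] A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26 (2001).

[5] D. Bienstock, G. Muñoz. LP approximations to mixed-integer polynomial optimization problems. arXiv:1501.00288.

[6] Y. Bogomolov, S. Fiorini, A. Maksimenko, K. Pashkovich. Small extended formulations for cyclic polytopes. *Discrete Comput. Geom.* 53 (2015).

[7] H. Dong, Y. Luo. Compact disjunctive approximations to nonconvex quadratically constrained programs. arXiv:1811.08122.

[8] S. Fiorini, T. Rothvoß, H. R. Tiwary. Extended formulations for polygons. *Discrete Comput. Geom.* 48 (2012).

[9] J. Fravel, R. Hildebrand, N. Goedert, L. Travis, M. Pierson. Optimizing representation in redistricting: dual bounds for partitioning problems with non-convex objectives. arXiv:2305.17298.

[10] H. Hatami, K. Hosseini, S. Lovett. Sign rank vs discrepancy. *Computational Complexity Conference* (2020).

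[11] T. He, M. Tawarmalani. Extracting structure from functional expressions for continuous and discrete relaxations of MINLP. arXiv:2205.01442.

[12] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer (1983).

[13] M. Lubin, J. P. Vielma, I. Zadik. Mixed-integer convex representability. *Math. Oper. Res.* 47 (2022). arXiv:1706.05135.

[14] B. Lyu, I. V. Hicks, J. Huchette. Building formulations for piecewise linear relaxations of nonlinear functions. arXiv:2304.14542.

[15] C. Scheiderer. Second-order cone representation for convex sets in the plane. *SIAM J. Appl. Algebra Geom.* 5 (2021).

[16] M. Tawarmalani, J.-P. P. Richard, C. Xiong. Explicit convex and concave envelopes through polyhedral subdivisions. *Math. Program.* 138 (2013).

[17] H. Validi, A. Buchanan, E. Lykhovyd. Imposing contiguity constraints in political districting models. *Oper. Res.* 70 (2022).

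[18] J. P. Vielma, G. L. Nemhauser. Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Math. Program.* 128 (2011).

[19] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43 (1991).
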